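# Algorithmic Hiring When the Manager Adapts: The Price of Diversity in Highly Selective Gaussian Pipelines

Claude

*Autonomous unpublished manuscript*

## Abstract

Many firms pursue diversity through the shortlist and leave the final decision to a hiring manager. We ask how much hire quality this must cost when the manager knows the screening policy and hires by Bayesian expected quality. We use the Gaussian two-stage model of Parasurama and Ipeirotis, with a continuum of applicants, identically distributed groups, two informative stages and any fixed number of features. We take the limit in which the hiring rate $r$ tends to zero and the interview rate is $r^{\kappa+o(1)}$, with $0<\kappa<1$.

We determine the leading-order loss exactly, over all rules for screening individual applicants and disclosing information about them. In a common unit, a hard quota costs the Kullback–Leibler divergence between target and applicant shares. If the manager sees group membership and interviews are scarce, the best shortlist policy costs a Rényi divergence of explicit order greater than one. Group-specific cutoffs with full disclosure attain this cost. If interviews are abundant, the cost is an explicit mixture of the divergences of orders one and infinity, and the firm can sometimes gain by shortlisting weak decoys. The gap to the quota vanishes if the manager cannot see group membership and some direction in feature space changes quality without changing her score.

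## 1 Introduction

Diversity policies in hiring come in two forms. A *hard* policy, such as a quota, constrains who is hired. A *soft* policy, such as a balanced interview slate, changes only who is considered. Screening algorithms give firms a large range of soft policies. An algorithm can set separate cutoffs, randomize, predict what the manager will like, and choose what to tell her about each candidate.

Parasurama and Ipeirotis (2025) show that a balanced shortlist need not produce balanced hires, and that the shortfall grows with the correlation between algorithm and manager. They propose screening algorithms that complement the manager, and their simulations show more diverse hires at little cost in quality. Two questions remain. They do not determine the best achievable trade-off. They also assume that the manager does not respond to the policy, and they identify this as a limitation. A manager who understands how the shortlist was built will draw conclusions from it.

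We answer both questions together, in the highly selective limit of their model. The groups have the same Gaussian distribution of features, scores and quality. The firm commits to a screening and disclosure policy. The manager knows the policy and hires the candidates with the highest expected quality. The *price* of a diversity target is the smallest loss in average hire quality at which it can be met, suitably normalized.

Let $p$ be the group shares of applicants, $y$ the target shares of hires, and $D_\alpha$ the Rényi divergence of order $\alpha$. A hard quota has price $D_1(y\|p)$. For soft policies we prove three results.

1. **Scarce interviews.** If the manager sees groups, the price is $D_{1/(1-\gamma)}(y\|p)$, where $\gamma<1$ is an explicit function of the correlations and the interview budget. No use of predicted manager scores and no withholding of information improves on simple cutoffs at this order.
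2. **Abundant interviews.** If the manager sees groups, the price is $\frac1\nu D_\infty+(1-\frac1\nu)D_1$ for an explicit $\nu\ge1$. When $\nu>1$, it is approached by hiding weak candidates among the strong ones in the groups whose hiring is to be reduced.
3. **Blind evaluation.** If the manager does not see groups, and the features contain a direction that changes quality but not her score, the price is that of the quota.

**Our Contributions.** The main contribution is a lower bound that covers every screening and disclosure policy, together with policies that match it. The bound rests on two constraints that Bayesian hiring imposes before any limit is taken. One limits how many candidates can be lifted over the manager's bar. The other ties the number of hires to their margin over that bar. As a consequence, when interviews are scarce and groups are visible, the best way to turn equal shortlists into equal hires is to discard applications from the larger groups at random.

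Section 2 discusses earlier work. Section 3 gives the model, the results and their design implications, and Section 4 concludes. All proofs are in the Appendix.

## 2 Related Work

The closest paper is Parasurama and Ipeirotis (2025), whose model we use. Our blind policy develops their idea of matching the manager's predicted scores across groups. Their later paper (2026) studies when excessive agreement makes screening harmful to quality. In the main analysis of both papers, the manager selects on her own score.

Other work evaluates particular interventions. Kleinberg and Raghavan (2018) show that the Rooney Rule can improve quality under implicit bias. Emelianov et al. (2020, 2022) study parity constraints when evaluation noise differs by group, including two-stage selection and Bayesian decision makers. Fershtman and Pavan (2021) show that soft policies can backfire under sequential evaluation. Farajollahzadeh et al. examine the limits of interview-stage rules for rational firms with limited capacity. We optimize over all soft policies and compare the optimum with a quota.

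The inferences that an employer draws from group-specific treatment are studied by Coate and Loury (1993) and by Kannan, Roth and Ziani (2019). Chan and Eyster (2003) show that an institution barred from explicit preferences may pursue diversity by partly ignoring qualifications. Our lottery result has a similar flavor, although our screener may use group membership.

Our problem is one of Bayesian persuasion (Kamenica and Gentzkow 2011) with a privately informed receiver (Kolotilin et al. 2017; Guo and Shmaya 2019). The sender also controls access, and a capacity constraint links the candidates. Tangent-line bounds and the pooling of types in pairs are familiar in this literature (Rayo and Segal 2010), and we use both. Liang et al. (2024) show that control of an agent's inputs can substitute for control of its decisions in a fairness–accuracy problem. Theorem 2 is a result in that spirit. Theorem 1 measures how far the substitution fails when the agent always sees the group and an interview of her own. We are not aware of an earlier determination of this frontier.

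## 3 Theoretical Framework and Implications

### 3.1 Model Setup

There is a unit mass of applicants, divided into finitely many groups $g$ with masses $p_g>0$. Each applicant has features $X\in\mathbb R^d$, a manager score $Q^H$ and a true quality $Q$.

**Scores.** The vector $(X,Q^H,Q)$ is centered Gaussian, with the same law in every group. Normalize $X\sim\mathcal N(0,I_d)$ and $\operatorname{Var}Q^H=1$. Then
$$
Q^H=\beta\cdot X+\sigma Z,\qquad M:=E[Q\mid X,Q^H]=aS+bZ,\qquad S=\mathbf e\cdot X .
$$
Here $|\mathbf e|=1$, $|\beta|^2+\sigma^2=1$, and $Z$ is standard normal and independent of $X$. The variable $S$ is the most accurate screening score, and $Z$ is what the interview adds. We assume $a,b,\sigma>0$ and write $R=\sqrt{a^2+b^2}$.

The model of Parasurama and Ipeirotis is the case $d=1$. Let $\theta^S$ and $\theta^H$ be the correlations of the two scores with quality, and $\theta$ their correlation with each other. Then
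$$
\beta=\theta,\qquad a=\theta^S,\qquad b=\frac{\theta^H-\theta\theta^S}{\sqrt{1-\theta^2}} .
$$

**Hiring process.** The firm can interview a mass $k$ and hires a mass $r<k$.

1. *Screening.* A **soft policy** maps an applicant's $(g,X)$, possibly at random, either to rejection or to a place on the shortlist with a *note* $T$. The map is any measurable one, and notes lie in any standard Borel space. The shortlist has mass in $(r,k]$.
2. *Evaluation.* The manager knows the policy and sees $(g,T,Q^H)$ for each shortlisted candidate. She hires the mass $r$ with the highest posterior mean quality $\hat Q$. Ties are broken by any rule based on what she sees and on independent randomization.

Under a **quota**, the firm instead dictates which shortlisted candidates are hired, using $(g,X,Q^H)$.

A *target* is a fixed probability vector $y$ with positive entries. It is met if exactly $y_gr$ hires come from group $g$. Let $V_{\rm soft}(y)$ and $V_{\rm quota}(y)$ be the suprema of average hire quality over the policies of each kind that meet $y$. Let $V^*$ be the supremum when the firm controls both stages and has no target.

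**The selective limit.** All results concern the limit
$$
r\to0,\qquad \frac{\log k}{\log r}\to\kappa\in(0,1),
$$
with the other parameters fixed. Put $L=\sqrt{2\log(1/r)}$ and
$$
s_*=\max\{\sqrt\kappa,\ a/R\},\qquad z_*=\sqrt{1-s_*^2},\qquad
\gamma=\frac{az_*}{bs_*}=\min\Big\{1,\ \frac ab\sqrt{\frac{1-\kappa}{\kappa}}\Big\}.
$$
Under the unconstrained optimum, a typical hire has $S\approx s_*L$ and $Z\approx z_*L$. Interviews are **scarce** if $\gamma<1$ and **abundant** if $\gamma=1$.

Set $\nu=1$ when interviews are scarce. When they are abundant, let $\rho=\operatorname{Corr}(Q^H,M)$ and set
$$
\nu=\frac Rb\,\min\Big\{\sqrt{1-\kappa},\ \ \sigma\rho+\sqrt{(1-\sigma^2)(1-\rho^2)}\Big\}\ \ge 1 .
$$

**The price of a target.** For either kind of policy, define
$$
\mathcal P(y)=\lim\ \frac{s_*L}{a}\,\big(V^*-V(y)\big).
$$
In this unit, discarding a random fraction $1-e^{-D}$ of all applications has price exactly $D$ (Appendix A.6). We write
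$$
D_\alpha(y\|p)=\frac{\log\sum_g y_g^\alpha p_g^{1-\alpha}}{\alpha-1},\qquad
D_1=\sum_g y_g\log\frac{y_g}{p_g},\qquad D_\infty=\max_g\log\frac{y_g}{p_g}.
$$
If $y\ne p$, then $D_\alpha$ is strictly increasing in $\alpha$.

### 3.2 Theoretical Results

#### 3.2.1 The quota benchmark

> **Proposition 1.** In the model and limit of Section 3.1, $\mathcal P_{\rm quota}(y)=D_1(y\|p)$.

The proof is in Appendix A.4. Suppose group $g$ receives a share $q_g$ of the interviews. Its supply of candidates above a given quality level is then proportional to
$$
I_g=p_g^{\gamma}q_g^{1-\gamma},
$$
and the supply decays exponentially in the level. To fill its target, the group needs a bar that is lower than the unconstrained bar by an amount proportional to
$$
\ell_g=\log(y_g/I_g).
$$
A quota gives each group its own bar, so it pays the average $\sum_g y_g\ell_g$. This average is smallest at $q=y$.

#### 3.2.2 A manager who sees group membership

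> **Theorem 1.** In the model and limit of Section 3.1, for every target $y$,
> $$
> \mathcal P_{\rm soft}(y)=
> \begin{cases}
> D_{1/(1-\gamma)}(y\|p) & \text{if interviews are scarce},\\[4pt]
> \frac1\nu D_\infty(y\|p)+\big(1-\frac1\nu\big)D_1(y\|p) & \text{if interviews are abundant}.
> \end{cases}
> $$
> If group $g$ may take at most $q_gk$ interviews, for a fixed probability vector $q$ with positive entries, the price is $\Lambda(q)/\gamma$, where
> $$
> \Lambda(q)=\frac1\nu\max_g\ell_g+\Big(1-\frac1\nu\Big)\sum_g y_g\ell_g .
> $$

The proof is in Appendix A.5. The intuition is that a Bayesian manager applies one bar to all groups, and it must be low enough for the group whose target is hardest to fill. The firm therefore pays the maximum of the $\ell_g$ in place of their average.

When interviews are scarce, the firm can equalize the $\ell_g$ by reallocating them. The optimal shares are $q_g\propto y_g^\alpha p_g^{1-\alpha}$, with $\alpha=1/(1-\gamma)$. Within each group, the firm ranks by $S$ and discloses the features. The substance of the theorem is that no pooling of candidates does better.

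When interviews are abundant, reallocation has no effect at this order, but spare slots have another use. The firm can give a strong candidate's note to weak candidates as well. These *decoys* reach a high manager score only through an exceptional interview, so they thin out faster than strong candidates as the score rises. The manager then distrusts marginal scores in that group and demands more of it. This imitates a separate bar. Some decoys are hired, however, which gives back a fraction $1/\nu$ of the gain.

> **Corollary 1 (Equal selection).** Suppose there are $n$ groups and $q_g=y_g=1/n$. In both regimes the price is $\frac1\nu D_\infty+(1-\frac1\nu)D_1$. If $\nu=1$, as it is whenever interviews are scarce, a lottery attains this price: reduce every group at random to the size of the smallest, shortlist the top $k/n$ of each by $S$, and disclose the features.

> **Corollary 2 (A manager who reads the file).** If every note must reveal $X$, or just $\beta\cdot X$, Theorem 1 holds with $\nu$ replaced by $1$.

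#### 3.2.3 A manager who does not see group membership

Call $v\in\mathbb R^d$ a *complementary direction* if $\beta\cdot v=0$ and $\mathbf e\cdot v=1$. Moving along $v$ raises expected quality and leaves the manager's score unchanged. Such a direction exists exactly when $\mathbf e$ is not a multiple of $\beta$. For $d=1$, this means $\theta=0$.

> **Theorem 2.** In the model and limit of Section 3.1, suppose that the manager sees only $(T,Q^H)$ and that a complementary direction exists. Then $\mathcal P_{\rm soft}(y)=D_1(y\|p)$. This price is approached by policies under which $(T,Q^H)$ is independent of group on the shortlist. Under them, the shortlist has shares exactly $y$, and so do the hires of every decision rule based on $(T,Q^H)$.

The proof is in Appendix A.7. The firm shifts each group's displayed features slightly along $v$. The manager knows that it does so. Neither the note nor the interview tells her which shift a candidate received, so she cannot undo it.

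### 3.3 Implications for Algorithm Design

#### 3.3.1 The role of correlation

> **Corollary 3.** Let $d=1$, let the manager see groups, and fix $\theta^S,\theta^H>0$ and $y\neq p$. Let $\theta$ range over the valid correlations in $[0,\min\{\theta^S/\theta^H,\theta^H/\theta^S\})$.
>
> 1. While interviews are scarce, $\mathcal P_{\rm soft}(y)$ is strictly increasing in $\theta$.
> 2. When interviews are abundant,
> $$\nu=\min\Big\{\frac Rb\sqrt{1-\kappa},\ \ 1+\frac{2\theta(\theta^S-\theta\theta^H)}{\theta^H-\theta\theta^S}\Big\}.$$
> If $\kappa<a^2/R^2$ at $\theta=0$, the price is $D_\infty$ at $\theta=0$ and strictly smaller at every positive $\theta$ in the range.

With scarce interviews, the recommendation to reduce correlation survives the manager's adaptation: a lower correlation lowers the order of the divergence. With abundant interviews the comparison can reverse, because decoys work only if the firm can partly predict the manager's score. This concerns the cost of the target. The leading-order level of quality is still highest at $\theta=0$ in this range.

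#### 3.3.2 The size of the gap

Table 1 evaluates the formulas for gender parity when 30% of applicants are women and $\kappa=1/2$. The scarce case has $(\theta^S,\theta^H,\theta)=(0.2,0.4,0)$, so $\gamma=1/2$. The abundant case has $(0.5,0.5,0.43)$, so $\nu\approx1.32$.

**Table 1: Limiting price of parity**

| Policy | Price | Equivalent share of applications discarded |
|---|---|---|
| Quota, or the blind policy of Theorem 2 | 0.087 | 8% |
| Scarce: best soft policy (shortlist 70% women) | 0.174 | 16% |
| Scarce: best policy with equal shortlists | 0.511 | 40% |
| Abundant: best soft policy (with decoys) | 0.407 | 33% |
| Abundant: manager reads the file | 0.511 | 40% |

The gap persists for modest targets. As $y\to p$, the ratio of the soft price to the quota price tends to $1/(1-\gamma)$ with scarce interviews. It tends to infinity with abundant interviews.

## 4 Discussion and Conclusion

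We have determined the leading-order cost of soft affirmative action in selective Gaussian hiring with a Bayesian manager. Three design lessons follow within this model.

- When groups are visible, every soft policy costs strictly more than a quota for any target $y\neq p$.
- With scarce interviews and visible groups, the allocation of interviews is the only lever that matters. An equal shortlist is then the wrong allocation for equal hires, unless the groups are of equal size.
- Complementary screening is most valuable in combination with blind evaluation. Together they reach the quota frontier even though the manager understands the policy.

### Limitations and Future Directions

The prices are limits. We prove no convergence rate, and Table 1 is not a forecast for a posting of ordinary size. We assume a continuum of applicants, identical Gaussian groups, an exactly Bayesian manager and a target that applies to a single job. We do not determine the price for a blind manager when no complementary direction exists, or for a manager who does not update. We also make no claim about the legality or ethics of lotteries, decoys or adjusted profiles.

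## References

Chan, J., and E. Eyster (2003). Does banning affirmative action lower college student quality? *American Economic Review* 93(3).

Coate, S., and G. Loury (1993). Will affirmative-action policies eliminate negative stereotypes? *American Economic Review* 83(5).

Emelianov, V., N. Gast, K. Gummadi and P. Loiseau (2020). On fair selection in the presence of implicit variance. *EC*. arXiv:2006.13699.

Emelianov, V., N. Gast, K. Gummadi and P. Loiseau (2022). On fair selection in the presence of implicit and differential variance. *Artificial Intelligence* 302. arXiv:2112.05630.

Farajollahzadeh, S., S. Lee, V. Manshadi and F. Monachou. Why the Rooney Rule fumbles: Limitations of interview-stage diversity interventions in labor markets. Working paper.

Fershtman, D., and A. Pavan (2021). "Soft" affirmative action and minority recruitment. *American Economic Review: Insights* 3(1).

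Guo, Y., and E. Shmaya (2019). The interval structure of optimal disclosure. *Econometrica* 87(2).

Kamenica, E., and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101(6).

Kannan, S., A. Roth and J. Ziani (2019). Downstream effects of affirmative action. *FAT\**.

Kleinberg, J., and M. Raghavan (2018). Selection problems in the presence of implicit bias. *ITCS*.

Kolotilin, A., T. Mylovanov, A. Zapechelnyuk and M. Li (2017). Persuasion of a privately informed receiver. *Econometrica* 85(6).

Liang, A., J. Lu, X. Mu and K. Okumura (2024). Algorithm design: A fairness-accuracy frontier. arXiv:2112.09975.

Parasurama, P., and P. Ipeirotis (2025). Algorithmic hiring and diversity: Reducing human-algorithm similarity for better outcomes. arXiv:2505.14388.

Parasurama, P., and P. Ipeirotis (2026). The agreement trap in human-AI decision-making. arXiv:2612.17588.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.

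Rayo, L., and I. Segal (2010). Optimal information disclosure. *Journal of Political Economy* 118(5).

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9(6).

## Appendix A: Proofs

### A.1 Setup, Definitions, and Key Identities

We write $\Pr$ and $E$ for mass and integration over all applicants, and $E[f;A]=E[f1_A]$. The shortlisted and hired members of group $g$ form the sets $\mathcal S_g$ and $\mathcal H_g$. Decisions depend only on $(g,X,Q^H)$ and independent randomness, so average hire quality is the average of $M$ over hires.

Let $\phi$ and $\bar\Phi$ be the standard normal density and tail, and $\phi_d$ the density of $X$. We use three standard facts.

1. For $z>0$, $\frac{z}{1+z^2}\phi(z)\le\bar\Phi(z)\le\phi(z)/z$. Hence $\bar\Phi(zL)=r^{z^2+o(1)}$ for fixed $z>0$.
2. For fixed $\xi>0$, the cutoff $\tau_\xi=\bar\Phi^{-1}(\xi k)$ satisfies $\tau_\xi\sim\sqrt\kappa L$ and $L(\tau_\xi-\tau_1)\to-\log\xi/\sqrt\kappa$.
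3. Marginals of log-concave functions are log-concave (Prékopa 1973).

**Geometry.** Put $W=(X,Z)/L$ and
$$
K=\{(x,z):\ |x|^2+z^2\le1,\ z\le\sqrt{1-\kappa}\}.
$$
The function $a\,\mathbf e\cdot x+bz$ has the unique maximizer $w_*=(s_*\mathbf e,z_*)$ on $K$. Its maximum is $m_*=as_*+bz_*$. With $h_*=s_*\beta\cdot\mathbf e+\sigma z_*$, we have
$$
\nu z_*=\max\{z:\ (x,z)\in K,\ \beta\cdot x+\sigma z=h_*\}.\tag{1}
$$
To check (1), note that $z_*=\sqrt{1-\kappa}$ when interviews are scarce. When they are abundant, $z_*=b/R$ and $h_*=\rho$. The largest $z$ on this slice of the unit ball is then $\sigma\rho+\sqrt{(1-\sigma^2)(1-\rho^2)}$, and the slice is convex and contains $w_*$.

**Scale.** Define $c_0$ by $\Pr(S>\tau_1,M>c_0)=r$, and put
$$
\lambda=\frac{z_*L}{b},\qquad U=\lambda(M-c_0).
$$
Since $a/(s_*L)=\gamma/\lambda$, the price is the limit of $\lambda(V^*-V)/\gamma$.

### A.2 Two Constraints on Every Soft Policy

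This subsection involves no limits. Fix a soft policy. The shortlist has mass greater than $r$, so there is a finite *bar* $c$ such that the manager hires when $\hat Q>c$ and rejects when $\hat Q<c$. Put $Y=(c-aS)/b$, so that $M-c=b(Z-Y)$.

A *cell* consists of the shortlisted candidates with a given group and note. Let $\pi$ be the conditional law of $X$ in a cell. There $Z$ is still standard normal and independent of $X$, and $\int|Y|\,d\pi<\infty$ for almost every cell. Define
$$
z(x,h)=\frac{h-\beta\cdot x}{\sigma},\qquad
\psi(h)=\int\big(z(x,h)-Y(x)\big)\,\phi(z(x,h))\,\pi(dx).
$$
In the cell, $(X,Q^H)$ has law $\pi(dx)\,\phi(z(x,h))\,dh/\sigma$. Therefore $\hat Q-c$ has the sign of $\psi(Q^H)$.

The first constraint is a form of Stein's (1981) Gaussian integration by parts.

**Lemma 1.** *For every group, $E[(M-c)Z;\mathcal H_g]=b\Pr(\mathcal H_g)$.*

*Proof.* By dominated convergence, $\psi$ is continuously differentiable and vanishes at $\pm\infty$. Its derivative is integrable and satisfies
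$$
\sigma\psi'(h)=\int[1-z(z-Y)]\,\phi(z)\,d\pi,\qquad z=z(x,h).
$$
Let $\chi(h)$ be the probability of hiring at score $h$. It equals $1$ where $\psi>0$ and $0$ where $\psi<0$. Also, $\psi'=0$ almost everywhere on $\{\psi=0\}$. Hence
$$
E\big[\chi(Q^H)\,(1-Z(Z-Y))\mid\text{cell}\big]=\int\chi\psi'\,dh=\int(\psi^+)'\,dh=0 .
$$
Multiply by $b$ and integrate over the cells of group $g$. ∎

**Lemma 2.** *There is an absolute constant $C$ such that, with $\operatorname{err}(Y)=C(1+|Y|)e^{-Y^+/2}$,*
$$
\Pr(\mathcal H_g,\ M\ge c-b)\le E\big[1+\operatorname{err}(Y);\ \mathcal S_g,\ M\ge c\big].
$$

*Proof.*

1. **Cover the accepted scores.** Fix a cell and $J>0$, and let $\mathcal A=\{\psi\ge0\}\cap[-J,J]$. Choose $h_1=\min\mathcal A$ and $h_{j+1}=\min(\mathcal A\cap[h_j+\sigma,\infty))$ for as long as possible. The intervals $[h_j,h_j+\sigma)$ cover $\mathcal A$. For each $x$, the numbers $z_j=z(x,h_j)$ are at least $1$ apart.

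2. **Add the hiring inequalities.** Each $\psi(h_j)$ is nonnegative. So, within the cell, the probability of being hired with $|Q^H|\le J$ and $Z\ge Y-1$ is at most $\int\Gamma\,d\pi$, where
$$
\Gamma(x)=\sum_j\Big[\Pr\big(z_j\le Z<z_j+1,\ Z\ge Y(x)-1\big)+(z_j-Y(x))\phi(z_j)\Big].
$$
We show that $\Gamma\le(1+\operatorname{err}(Y))\bar\Phi(Y)$.

3. **The case $Y<4$.** The probabilities sum to at most $1$. By separation, $\sum_j(|z_j|+|Y|)\phi(z_j)\le C'(1+|Y|)$. Since $\bar\Phi(Y)\ge\bar\Phi(4)$, the bound holds for large $C$.

4. **The case $Y\ge4$.** Terms with $z_j\le Y-2$ are nonpositive. Every other term is at most $F(z_j)$, where
$$
F(z)=\bar\Phi(z)+(z-Y)\phi(z),\qquad F'(z)=z(Y-z)\phi(z).
$$
On $(Y-2,Y-\frac12]$ we have $\bar\Phi(z)\le\phi(z)/2$, so $F\le0$. At most one $z_j$ lies in $(Y-\frac12,Y+\frac12)$, and it contributes at most $F(Y)=\bar\Phi(Y)$. Finally, $F$ decreases on $[Y,\infty)$ and $F(Y+u)\le(1+u)e^{-uY}\phi(Y)$ for $u\ge0$. The remaining terms therefore sum to at most
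$$
\sum_{i\ge0}F(Y+\tfrac12+i)\le C'Ye^{-Y/2}\,\bar\Phi(Y).
$$

5. **Conclude.** Let $J\to\infty$, use $\bar\Phi(Y)=\Pr(M\ge c\mid X)$, and integrate over cells. ∎

### A.3 Gaussian Tails

Call a set *negligible* if its mass is at most $r^{1+\delta}$ for some fixed $\delta>0$ and all small $r$. By Hölder's inequality, a function bounded by $L^Ce^{C|W|}$ has integral $o(r)$ over a negligible set.

**Lemma 3.** *For each $\eta>0$ there is $\epsilon>0$ such that, for any shortlists of mass at most $k$, the shortlisted candidates in each of the following sets are negligible:*

- *(a) $\{|W|>2\}$;*
- *(b) $\{M\ge(m_*-\epsilon)L,\ |W-w_*|>\eta\}$;*
- *(c) $\{|Q^H/L-h_*|\le\epsilon,\ Z/L>\nu z_*+\eta\}$.*

*Proof.* The set $\{|W|>1+\epsilon\}$ has mass $r^{(1+\epsilon)^2+o(1)}$, which gives (a). Shortlisting is independent of $Z$. Hence the shortlisted candidates with $Z/L>\sqrt{1-\kappa}+\epsilon$ have mass at most $r^{\kappa+(\sqrt{1-\kappa}+\epsilon)^2+o(1)}$. Both sets are negligible.

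Outside these two sets, $W$ lies in a compact set $K_\epsilon$ that decreases to $K$ as $\epsilon\downarrow0$. For small $\epsilon$, the set $K_\epsilon$ misses (b), because $w_*$ is the unique maximizer on $K$. It misses (c) by (1). ∎

**Lemma 4.** *We have $c_0/L\to m_*$. For fixed $\xi>0$ and $u\in\mathbb R$,*
$$
\frac1r\Pr(S>\tau_\xi,\ U>u)\to\xi^{1-\gamma}e^{-u},\qquad
\frac1rE[(U-u)^+;\,S>\tau_\xi]\to\xi^{1-\gamma}e^{-u}.
$$
*There is also a sequence $\eta_r\to0$ such that, for $\xi=1$, both limits hold with $\{S>\tau_1\}$ replaced by $\{X\in G\}$, where*
$$
G=\{x:\ \mathbf e\cdot x>\tau_1,\ |x/L-s_*\mathbf e|\le\eta_r\}.
$$

*Proof.*

1. **Locate $c_0$.** The event $A=\{S>\tau_1,M>c_0\}$ has mass $r$, so it is not negligible along any subsequence. Lemma 3(b) then gives $\limsup c_0/L\le m_*$. Conversely, take $s>s_*$ and $z>0$ with $s^2+z^2<1$. The event $\{S>sL,Z>zL\}$ has mass $r^{s^2+z^2+o(1)}>r$, so eventually $c_0\ge(as+bz)L$. Let $(s,z)\to(s_*,z_*)$.

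2. **Translate.** Put $v_1=L(\tau_\xi-\tau_1)$, and define $v_2$ by $av_1+bv_2=ub/z_*$. In the $(S,Z)$ plane, $\{S>\tau_\xi,U>u\}$ is the translate of $A$ by $(v_1,v_2)/L$. Its mass is
$$
E\Big[\exp\Big(-\frac{v_1S+v_2Z}{L}-\frac{v_1^2+v_2^2}{2L^2}\Big);A\Big].
$$
By Lemma 3(b), this is $(1+o(1))\,r\exp(-v_1s_*-v_2z_*)$. The exponent equals $-u-(1-\gamma)s_*v_1$. Since $s_*=\sqrt\kappa$ whenever $\gamma<1$, it tends to $-u+(1-\gamma)\log\xi$.

3. **Integrate.** The function $u\mapsto\Pr(S>\tau_\xi,U>u)/r$ is log-concave. Its convergence at $0$ and $1$ gives a uniform bound $Ce^{-u/2}$ for $u\ge1$. The second limit follows by integration in $u$.

4. **Localize.** For each fixed radius $\eta$, Lemma 3(b) gives
$$
E\big[1+|U|;\ S>\tau_1,\ U>-L,\ |X/L-s_*\mathbf e|>\eta\big]=o(r).
$$
Let the radius tend to zero slowly enough that this remains true. ∎

For nondecreasing $f\ge0$, the function $E[f(U)\mid X]$ is nondecreasing in $S$. A cutoff on $S$ therefore maximizes the integral of $f(U)$ among shortlists of a given mass. Suppose $\Pr(\mathcal S_g)/k\to q_g\ge0$, and put $I_g=p_g^\gamma q_g^{1-\gamma}$, with $0^0=1$. Applying Lemma 4 with $\xi\downarrow q_g/p_g$ gives
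$$
\Pr(\mathcal S_g,\,U\ge u)\le(I_ge^{-u}+o(1))\,r,\qquad
E[(U-u)^+;\mathcal S_g]\le(I_ge^{-u}+o(1))\,r.\tag{2}
$$
The same comparison shows that $V^*$ is attained by hiring the set $A$. Hence $\lambda(V^*-c_0)\to1$.

Below we write $u_g=\log(I_g/y_g)=-\ell_g$.

### A.4 Proof of Proposition 1

Take any sequence of quota policies meeting $y$. Pass to a subsequence along which $\Pr(\mathcal S_g)/k\to q_g$, so that $\sum_g q_g\le1$. For any numbers $t_g$, the inequality $U\le t_g+(U-t_g)^+$ and (2) give
$$
\limsup\lambda(V-c_0)\le\sum_g\big(y_gt_g+I_ge^{-t_g}\big).
$$
If some $I_g=0$, the right side can be made arbitrarily negative. Otherwise take $t_g=u_g$, which gives $1-\sum_gy_g\ell_g$. By Jensen's inequality,
$$
\sum_gy_g\ell_g=\gamma D_1(y\|p)+(1-\gamma)\sum_gy_g\log\frac{y_g}{q_g}\ge\gamma D_1(y\|p).
$$

For equality, take $q=y$. In group $g$, shortlist $S>\tau_{y_g/p_g}$ and hire the top $y_gr$ by $M$. By Lemma 4, the group's bar in terms of $U$ tends to $u_g$, and its average $U$ tends to $u_g+1$. ∎

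### A.5 Proof of Theorem 1

#### Part 1: No policy does better

Take any sequence of soft policies meeting $y$. We may pass to a subsequence along which $\lambda(V-c_0)$ has a finite limit and $\Pr(\mathcal S_g)/k\to q_g$. (If $\lambda(V-c_0)\to-\infty$, there is nothing to prove.) We show that the limit is at most $1-\Lambda(q)$.

Write $\mathbb E$ for the average over hires. Put
$$
t_r=\lambda(c-c_0),\qquad \Delta=U-t_r,\qquad \zeta=\frac{Z}{z_*L}.
$$
Lemma 1 becomes
$$
\mathbb E[\Delta\zeta;\,g]=y_g.\tag{3}
$$

1. **The bar stays bounded.** By (2), $\mathbb EU^+=O(1)$. Since $\mathbb EU=\lambda(V-c_0)$ is bounded, $\mathbb E|U|=O(1)$. Markov's inequality and Lemma 3(b) show that $W\to w_*$ in probability among hires. By Lemma 3(a), $|\zeta|\le2/z_*$ outside a negligible set. Therefore $\mathbb E\zeta\to1$ and $\mathbb E[U\zeta]=O(1)$. Summing (3) over groups gives
$$
t_r\,\mathbb E\zeta=\mathbb E[U\zeta]-1,
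$$
so $t_r$ is bounded. Pass to a further subsequence with $t_r\to t$.

2. **The bar is low enough for every group.** Hires with $M<c-b$ have $U<t_r-\lambda b\to-\infty$, so their share tends to zero. Now consider shortlisted candidates with $M\ge c$. By Lemma 3(b), outside a negligible set they have $Y\ge z_*L/2$, and so $\operatorname{err}(Y)\to0$ uniformly. On the negligible set, $\operatorname{err}(Y)\le C'L(1+|W|)$. Lemma 2 and (2) give $y_g\le I_ge^{-t}$. Thus every $I_g$ is positive, and
$$
t\le\min_gu_g.\tag{4}
$$

3. **Large margins require hiring mistakes.** Put $A_g=\mathbb E[\Delta^+;g]$ and $B_g=\mathbb E[\Delta^-;g]$. Both are bounded. By Lemma 3(b), $\mathbb E[\Delta^+;|W-w_*|>\eta]\to0$ for every $\eta>0$. Together with Lemma 3(a), this gives
$$
\mathbb E[\Delta^+\zeta;g]=A_g+o(1).
$$
Fix $\eta$, take $\epsilon$ from Lemma 3(c), and let $\mathcal F=\{|Q^H/L-h_*|>\epsilon\}$. The manager observes $\mathcal F$, and every hire has $\hat Q\ge c$. Hence $\mathbb E[\Delta;\mathcal F]\ge0$. Since $\mathcal F\subset\{|W-w_*|>\epsilon\}$,
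$$
\mathbb E[\Delta^-;\mathcal F]\le\mathbb E[\Delta^+;\mathcal F]\to0 .
$$
Apart from negligible sets, $\zeta\le2/z_*$ on $\mathcal F$, and $\zeta\le\nu+\eta/z_*$ off $\mathcal F$. Since $\eta$ is arbitrary, $\mathbb E[\Delta^-\zeta;g]\le\nu B_g+o(1)$. Now (3) gives $y_g\ge A_g-\nu B_g-o(1)$, or equivalently
$$
A_g-B_g\le\frac{y_g}{\nu}+\Big(1-\frac1\nu\Big)A_g+o(1).\tag{5}
$$

4. **Combine the bounds.** We have $\Delta^+\le(u_g-t_r)^++(U-u_g)^+$. By (2) and (4), $A_g\le y_g(u_g-t+1)+o(1)$. Substitute this in (5) and sum over groups:
$$
\mathbb EU=t_r+\sum_g(A_g-B_g)\le1+\frac t\nu+\Big(1-\frac1\nu\Big)\sum_gy_gu_g+o(1).
$$
By (4), the right side is at most $1-\Lambda(q)+o(1)$.

The function $\Lambda$ is nonincreasing in each $q_g$. The bound therefore also holds with prescribed caps in place of the limiting shares.

#### Part 2: Policies that match the bound

We use *thinning*: rejecting a fixed fraction of a group's shortlist, independently of everything else. Thinning changes neither the posteriors nor the average quality above a bar. If each group has at least $y_gr$ candidates above a common bar, thinning makes these masses exactly $y_gr$. The manager then hires exactly those candidates.

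Fix positive caps $q$ and $\epsilon>0$. Put $u_g'=u_g-\epsilon$ and $t=\min_gu_g'$.

1. **Full disclosure.** In group $g$, shortlist $S>\tau_{q_g/p_g}$ and let $T=X$, so that $\hat Q=M$. By Lemma 4, the mass with $U>t$ is $(I_ge^{-t}+o(1))r>y_gr$, and its average $U$ tends to $t+1$. Thin, and let $\epsilon\downarrow0$. This achieves $1-\max_g\ell_g$, which settles the case $\nu=1$.

2. **Choose the decoys.** Suppose $\nu>1$. Then $\gamma=1$, $I_g=p_g$ and $s_*^2>\kappa$. Take $w'=(x',z')$ strictly between $w_*$ and a maximizer in (1). Then
$$
|w'|<1,\qquad z_*<z'<\sqrt{1-\kappa},\qquad \beta\cdot x'+\sigma z'=h_*,
$$
and $\mu:=m_*-a\,\mathbf e\cdot x'-bz'$ is positive. Put $z_0=(z'-z_*)L$. For $x\in G$, define
$$
\tilde x=x+L(x'-s_*\mathbf e),\qquad z_g(x)=\frac{c_0+u_g'/\lambda-a\,\mathbf e\cdot x}{b},
$$
$$
f_g=\frac{u_g'-t}{\lambda\mu L},\qquad
\omega_g(x)=\frac{f_g}{1-f_g}\cdot\frac{\phi(z_g(x))}{\phi(z_g(x)+z_0)} .
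$$
Uniformly on $G$, we have $z_g(x)=(z_*+o(1))L$. Also $f_g=O(L^{-2})$.

   Shortlist every applicant with features $x\in G$, with note $x$. Call these candidates *regular*. Give the same note to group-$g$ applicants with features $\tilde x$, and shortlist each of them with probability $\omega_g(x)\phi_d(x)/\phi_d(\tilde x)$. These are the *decoys*.

3. **Feasibility.** Since $x'\ne s_*\mathbf e$, the regular and decoy features are disjoint for small $r$. Uniformly on $G$, $\omega_g\le r^{z_*^2-z'^2+o(1)}$. A decoy's shortlisting probability is therefore at most $r^{1-|w'|^2+o(1)}$, which tends to zero. The regular candidates have mass at most $r^{s_*^2+o(1)}$, and the decoys at most $r^{1-z'^2+o(1)}$. Both masses are $o(k)$, so the caps hold.

4. **The manager's response.** Suppose she sees note $x$ and score $h$, and write $z=z(x,h)$. A regular candidate has $Z=z$. A decoy has $Z=z+z_0$, and its $M$ is lower by exactly $\mu L$. Thus
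$$
\hat Q=a\,\mathbf e\cdot x+bz-\mu L\,\Pi(z),\qquad
\frac{\Pi(z)}{1-\Pi(z)}=\omega_g(x)\frac{\phi(z+z_0)}{\phi(z)} .
$$
The decoy probability $\Pi$ is nonincreasing, so $\hat Q$ is strictly increasing in $z$. At $z=z_g(x)$ we have $\Pi=f_g$ and $\hat Q=c_0+t/\lambda$. A candidate therefore clears this common bar exactly when $z>z_g(x)$.

5. **Quality.** The regular candidates above the bar are those with $U>u_g'$. By Lemma 4, their mass is $(e^\epsilon+o(1))y_gr$ and their average $U$ tends to $u_g'+1$. The mass of decoys above the bar, per regular candidate above it, is
$$
\omega_g(x)\frac{\bar\Phi(z_g(x)+z_0)}{\bar\Phi(z_g(x))}=(1+o(1))\,f_g\,\frac{z_*}{z'},
$$
uniformly in $x$. Their average $U$ is $-\lambda\mu L+O(1)$. The average $U$ of all group-$g$ candidates above the bar therefore tends to
$$
u_g'+1-(u_g'-t)\,z_*/z'.
$$
Thin, and let $\epsilon\downarrow0$ and $z'\uparrow\nu z_*$. The overall average approaches $1-\Lambda(q)$.

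#### Part 3: The best allocation of interviews

Parts 1 and 2 show that the price is $\Lambda(q)/\gamma$ with caps and $\min_q\Lambda(q)/\gamma$ without them.

If $\gamma=1$, then $\ell_g=\log(y_g/p_g)$ does not depend on $q$. This gives the second case of the theorem.

If $\gamma<1$, then $\Lambda=\max_g\ell_g$. Put $\alpha=1/(1-\gamma)$. The inequality $\ell_g\le\ell$ is equivalent to $q_g\ge e^{-\alpha\ell}y_g^\alpha p_g^{1-\alpha}$. These inequalities can all hold with $\sum_gq_g\le1$ exactly when
$$
\ell\ge\frac1\alpha\log\sum_gy_g^\alpha p_g^{1-\alpha}=\gamma D_\alpha(y\|p).
$$
This gives the first case and the optimal shares. ∎

### A.6 Proofs of the Corollaries

**The unit of price.** Retain a random fraction $f$ of the applicants and use the optimal common cutoff $\tau_{1/f}$. By Lemma 4, the mass with $U>u$ is $(f^\gamma e^{-u}+o(1))r$. The average $U$ of hires tends to $1+\gamma\log f$, so the price is $\log(1/f)$.

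**Corollary 1.** For $q=y$ we have $\ell_g=\gamma\log(y_g/p_g)$, which gives the formula. The lottery meets the target by symmetry. It retains a fraction $f=n\min_gp_g$ of the applicants, so its price is $\log(1/f)=D_\infty(y\|p)$. ∎

**Corollary 2.** The manager now observes $Z$. In Step 3 of Part 1, take $\mathcal F=\{|Z/L-z_*|>\eta\}$. Off $\mathcal F$ we have $\zeta\le1+\eta/z_*$, so (5) holds with $\nu=1$. Full disclosure attains the resulting bound. ∎

**Corollary 3.** On the stated range,
$$
\frac{db}{d\theta}=\frac{\theta\theta^H-\theta^S}{(1-\theta^2)^{3/2}}<0 .
$$
So $\gamma$ is strictly increasing while it is below $1$, which proves the first claim. For the second, use
$$
\rho=\frac{\theta^H}{R},\qquad R\sqrt{1-\rho^2}=\frac{\theta^S-\theta\theta^H}{\sigma},\qquad
b=\sigma\theta^H-\frac{\theta(\theta^S-\theta\theta^H)}{\sigma}
$$
in the definition of $\nu$. The ratio $a^2/R^2$ increases with $\theta$. If it exceeds $\kappa$ at $\theta=0$, both terms in the minimum exceed $1$ at every positive $\theta$ in the range. At $\theta=0$ the second term equals $1$. ∎

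### A.7 Proof of Theorem 2

A quota can reproduce the hires of any soft policy, so Proposition 1 gives the lower bound. We construct policies that approach it.

1. **Shift the profiles.** Let $v$ be a complementary direction. For group $g$, put
$$
\delta_g=\frac{\log(y_g/p_g)}{s_*L},\qquad \tilde X=X+\delta_gv .
$$
On $G$ we have $v\cdot x=(s_*+o(1))L$ uniformly. The density of group-$g$ applicants with $\tilde X=x\in G$ is therefore
$$
p_g\phi_d(x-\delta_gv)=p_g\phi_d(x)\,e^{\delta_gv\cdot x-\delta_g^2|v|^2/2}=(1+o(1))\,y_g\phi_d(x).
$$

2. **Match the groups exactly.** Fix $\epsilon\in(0,1)$. For small $r$, we can shortlist at random so that $\tilde X$ has density exactly $(1-\epsilon)y_g\phi_d1_G$ in group $g$. The total mass is at most $k$, and by Lemma 4 it exceeds $r$. Let $T=\tilde X$.

   Since $\beta\cdot v=0$, we have $Q^H=\beta\cdot\tilde X+\sigma Z$. On the shortlist, group is independent of $(\tilde X,Z)$ and has law $y$. Every rule based on $(T,Q^H)$ therefore hires in shares exactly $y$.

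3. **Compute the quality.** Put $\tilde M=a\,\mathbf e\cdot\tilde X+bZ$, so that $M=\tilde M-a\delta_g$. By independence,
$$
\hat Q=\tilde M-a\sum_gy_g\delta_g=\tilde M-\frac{a}{s_*L}D_1(y\|p).
$$
The manager hires the top $r$ by $\tilde M$. By Lemma 4, their average of $\lambda(\tilde M-c_0)$ tends to $1+\log(1-\epsilon)$. The price of this policy is
$$
D_1(y\|p)-\frac{\log(1-\epsilon)}{\gamma}.
$$
Letting $\epsilon\downarrow0$ completes the proof. ∎
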